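# Exponential distortion between James' symmetric positive-definite bicone and scale-invariant geometries of the cone

Claude

*Autonomous unpublished manuscript*

## Abstract

Symmetric positive-definite (SPD) matrices are usually compared by distances that do not depend on the unit of measurement, such as the affine-invariant Riemannian (AIRM), log-Euclidean and Thompson distances. James' map identifies the SPD cone with the bicone $0\prec X\prec I$, which carries a Hilbert distance. Karwowski and Nielsen showed that James' map and the inclusion each compare this distance with the AIRM distance in one direction only. We study how much can be gained by changing the map, and even the distance on the cone.

For $2\times2$ matrices, an explicit reparameterization gives a two-sided comparison. For $n\times n$ matrices with $n\ge3$, none exists. Every map from a Hilbert ball of large radius $R$ about $I/2$ to the cone of the same size, equipped with any distance for which scalings are isometries of constant speed, has distortion at least $e^{R/(100n^3)}$. Exponential growth is the correct behavior: a square-root variant of James' map has AIRM distortion $O(e^{R/4})$, and this is optimal among orthogonally equivariant maps.

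## 1 Introduction

Write $\mathrm{Sym}(n)$ for the real symmetric $n\times n$ matrices, $\mathrm{PD}(n)$ for the positive-definite ones, and $\preceq$ for the Loewner order. The dimension of these spaces is $N=n(n+1)/2$. The notation $a\lesssim b$ means $a\le Cb$ with $C$ depending only on $n$, and $a\asymp b$ means $a\lesssim b\lesssim a$. A parameter is called large when it exceeds a threshold depending only on $n$.

We recall the distances on the cone in §1.1 and those on the bicone in §1.2. The comparison problem is stated in §1.3 and our results in §1.4. Appendix A lists the main symbols.

### 1.1 Cone geometry: Scale-invariant distances

The AIRM norm of $V\in\mathrm{Sym}(n)$ at $P\in\mathrm{PD}(n)$, and the associated distance, are
$$\|V\|_P=\|P^{-1/2}VP^{-1/2}\|_F,\qquad d_{\rm AIRM}(P,Q)=\Big(\sum_i\log^2\lambda_i(Q^{-1}P)\Big)^{1/2}.$$
We use the following standard facts [3]. Congruences and inversion are isometries. The functions $\log\lambda_{\max}(P)$, $\log\lambda_{\min}(P)$ and $\log P_{ii}$ are $1$-Lipschitz. Along geodesics, $\log\lambda_{\max}$ is convex and $\log\lambda_{\min}$ is concave.

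Our lower bound uses only one symmetry of this geometry.

**Definition 1 (Scale-invariant distance).** A distance $\rho$ on $\mathrm{PD}(n)$ is *scale-invariant* if it induces the usual topology and there is $\kappa>0$ such that
$$\rho(e^tP,e^tQ)=\rho(P,Q),\qquad \rho(P,e^tP)=\kappa|t|\qquad\text{for all }P,Q,t.$$

The AIRM distance, the log-Euclidean distance $\|\log P-\log Q\|_F$ and the Thompson distance $\max_i|\log\lambda_i(Q^{-1}P)|$ are examples. So is the product distance on $\mathrm{PD}(n)\cong\{\det=1\}\times\mathbb R$ built from an *arbitrary* Riemannian metric on the first factor.

### 1.2 Bicone geometry: Hilbert distance and bilogdet metric

James' bicone [7] is $\mathrm{VPM}(n)=\{X:0\prec X\prec I\}$. James' map $\iota(P)=P(I+P)^{-1}$ is a diffeomorphism from $\mathrm{PD}(n)$ onto it. The Hilbert distance $d_H(X,Y)$ is the logarithm of the ratio of the largest to the smallest eigenvalue of $Y^{-1}X\oplus(I-Y)^{-1}(I-X)$ [8]. It is the length distance of a Finsler norm $\|\cdot\|^H$, and straight segments minimize length.

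Karwowski and Nielsen [9] also consider the Hessian metric of $\Psi(X)=-\log\det X-\log\det(I-X)$,
$$(\|V\|^\Psi_X)^2=\|V\|_X^2+\|V\|_{I-X}^2,$$
and prove in [9, §4.4] that
$$\tfrac1{\sqrt2}\|V\|^H_X\le\|V\|^\Psi_X\le\sqrt n\,\|V\|^H_X. \tag{1}$$
Their comparisons with the AIRM distance [9, §§4.2–4.3] are
$$\tfrac1{\sqrt n}\,d_{\rm AIRM}(X,Y)\le d_H(X,Y)\le\sqrt2\,d_{\rm AIRM}(\iota^{-1}X,\iota^{-1}Y). \tag{2}$$
They show that for $n\ge2$ neither inequality in (2) can be reversed up to a constant. For $n=1$, the map $\iota$ is an isometry.

### 1.3 Distortion of Hilbert balls

The counterexamples in [9] concern two particular maps. To see whether another map can do better, let
$$B_R=\{X\in\mathrm{VPM}(n):d_H(I/2,X)\le R\}.$$

**Definition 2 (Distortion).** The distortion of a map $F$ from a subset of $\mathrm{VPM}(n)$ to $(\mathrm{PD}(n),\rho)$ is the infimum of $L/\ell$ over all $L,\ell>0$ such that
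$$\ell\,d_H(X,Y)\le\rho(F(X),F(Y))\le L\,d_H(X,Y)\qquad\text{for all }X,Y.$$

The growth of embedding constants on balls was studied by Shchur [11], mainly for hyperbolic spaces, by transporting Poincaré inequalities. In higher rank, Bensaid [1] and Hume [6] obtained obstructions to coarse embeddings in terms of rank and corank. These do not apply here, because the symmetric space that we find inside the bicone has the same rank and dimension as $\mathrm{PD}(n)$. Quasi-isometric rigidity [10] does distinguish the two symmetric spaces, but it gives no rate and does not cover general scale-invariant distances.

Three ideas in our proof have earlier sources. Rescaling a convex domain near its boundary goes back to Benzécri [2]. Our decaying differential form is in the spirit of the nonvanishing of $L^p$-cohomology in degree equal to the rank, due to Bourdon and Rémy [4]. Our flow argument is a finite, quantitative relative of the vanishing of reduced $L^p$-cohomology in the presence of an infinite center; see Gromov [5, §8]. We use none of these results in the proofs.

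### 1.4 Contributions and paper outline

Our results are the following.

- For $n\ge3$ and large $R$, every map from $B_R$ to $\mathrm{PD}(n)$ has distortion at least $e^{R/(100n^3)}$, for every scale-invariant distance (Theorem 4, the main result).
- For $n=2$, an explicit diffeomorphism from the whole bicone onto the AIRM cone has distortion less than $15$ (Theorem 1). Thus a two-sided version of (2) exists exactly when $n\le2$.
- For all $n$, the map $X\mapsto(\iota^{-1}X)^{1/2}$ has AIRM distortion at most $2\sqrt n\cosh(R/4)$ on $B_R$ (Theorem 2).
- For $n\ge3$, every $O(n)$-equivariant map has AIRM distortion $\gtrsim e^{R/4}$ on $B_R$ (Theorem 3).

Section 2 treats the equivariant maps. Section 3 places large pieces of a symmetric space without Euclidean factor inside the bicone. Section 4 shows that these pieces are incompatible with scale invariance, and Section 5 summarizes the bounds.

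## 2 Equivariant reparameterizations of the bicone

### 2.1 Preliminaries

Write the eigenvalues of $X\in\mathrm{VPM}(n)$ as $x_i=e^{s_i}/(1+e^{s_i})$, so that those of $\iota^{-1}X$ are $e^{s_i}$. The formula for $d_H$ gives
$$d_H(I/2,X)=\max_i|s_i|.$$
In particular, $B_R$ is an interval for the Loewner order, and so it is convex.

**Lemma 1 (The two metrics in spectral coordinates).** Let $U(t)$ be a smooth curve in $O(n)$ and put $(\theta_{ij})=U^\top\dot U$. Along smooth curves $P=U\operatorname{diag}(e^{a_i})U^\top$ and $X=U\operatorname{diag}(x_i)U^\top$,
$$\|\dot P\|_P^2=\sum_i\dot a_i^2+8\sum_{i<j}\sinh^2\!\Big(\frac{a_i-a_j}2\Big)\theta_{ij}^2,$$
$$(\|\dot X\|_X^\Psi)^2=\sum_i\big(x_i^2+(1-x_i)^2\big)\dot s_i^2+8\sum_{i<j}\omega(s_i,s_j)^2\theta_{ij}^2,$$
where
$$\omega(u+v,u-v)=|\sinh v|\sqrt{\frac{\cosh u}{\cosh u+\cosh v}}.$$

**Proof:** The matrix $U^\top\dot XU$ has diagonal entries $x_i(1-x_i)\dot s_i$ and off-diagonal entries $(x_j-x_i)\theta_{ij}$. Put $s_i=u+v$, $s_j=u-v$ and
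$$\gamma=2\cosh(s_i/2)\cosh(s_j/2)=\cosh u+\cosh v.$$
Then
$$x_i-x_j=\frac{\sinh v}{\gamma},\qquad\frac1{x_ix_j}+\frac1{(1-x_i)(1-x_j)}=4\gamma\cosh u,$$
which gives the second formula. The first follows in the same way from $(e^{a_i}-e^{a_j})^2e^{-a_i-a_j}=4\sinh^2((a_i-a_j)/2)$. ∎

The coefficient $x_i^2+(1-x_i)^2$ lies in $[1/2,1]$. At a matrix with simple spectrum, every tangent vector comes from a curve as in Lemma 1. Bounds on the differential of a smooth map extend from such matrices to all others by continuity.

### 2.2 A two-sided comparison for $2\times2$ matrices

For $X\in\mathrm{VPM}(2)$, write $\log\iota^{-1}X=uI+Z$, where $Z$ has eigenvalues $\pm v$ with $v\ge0$. Define
$$F_*(X)=\exp\Big(uI+\frac rvZ\Big),\qquad\text{where}\quad\sinh r=\sinh v\sqrt{\frac{\cosh u}{\cosh u+\cosh v}}.$$
The function $r(u,v)$ is analytic and odd in $v$. Hence $r/v$ is analytic in $u$ and $v^2=\frac12\operatorname{tr}Z^2$, and $F_*$ is smooth.

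**Theorem 1 (Bounded distortion for $n=2$).** The map $F_*:\mathrm{VPM}(2)\to\mathrm{PD}(2)$ is a diffeomorphism with AIRM distortion less than $15$.

**Proof:** For $v>0$, logarithmic differentiation gives
$$r_u\coth r=\frac{\tanh u\,\cosh v}{2(\cosh u+\cosh v)},\qquad r_v\coth r=\coth v-\frac{\sinh v}{2(\cosh u+\cosh v)}.$$
The last expression lies between $\frac12\coth v$ and $\coth v$. We have $r\le v$ and $\cosh^2r\ge1+\sinh^2v/(1+\cosh v)=\cosh v$. Therefore
$$\tanh^2v\ge\tanh^2r\ge1-\frac1{\cosh v}\ge\tfrac12\tanh^2v.$$
It follows that $|r_u|\le1/2$ and $1/\sqrt8\le r_v\le1$. The Jacobian matrix of $(u,v)\mapsto(u,r)$ thus has squared Frobenius norm at most $9/4$, and its inverse has squared Frobenius norm at most $11$.

Apply Lemma 1 with $a=(u+r,u-r)$. The two rotation terms agree by the choice of $r$. The remaining AIRM term is $2(\dot u^2+\dot r^2)$, and the remaining $\Psi$ term lies between $\dot u^2+\dot v^2$ and twice that. Hence
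$$\tfrac1{11}(\|V\|^\Psi_X)^2\le\|dF_*(V)\|^2_{F_*(X)}\le\tfrac92(\|V\|^\Psi_X)^2.$$
For each $u$, the map $v\mapsto r$ is a bijection of $[0,\infty)$, so $F_*$ is a diffeomorphism. Integrating along paths and using (1) bounds its distortion by $2\sqrt{99/2}<15$. ∎

### 2.3 The square-root map and its optimality

**Theorem 2 (Upper bound with the square-root map).** For all $n$ and $R>0$, the map $F_{\rm sq}(X)=(X(I-X)^{-1})^{1/2}$ has AIRM distortion at most $2\sqrt n\cosh(R/4)$ on $B_R$.

**Proof:** Apply Lemma 1 with $a_i=s_i/2$, and divide each $\Psi$ coefficient by the corresponding AIRM coefficient. For the diagonal terms, the ratio lies in $[2,4]$. For a rotation term it is
$$\frac{\omega(u+v,u-v)^2}{\sinh^2(v/2)}=\frac{2(1+\cosh v)\cosh u}{\cosh u+\cosh v}.$$
This lies between $2$ and $2(1+\min(\cosh u,\cosh v))$. On $B_R$ we have $|u|+|v|\le R$, so all ratios lie in $[2,4\cosh^2(R/4)]$.

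The set $B_R$ is convex, and its image $\{e^{-R/2}I\preceq P\preceq e^{R/2}I\}$ is geodesically convex for the AIRM. We may therefore integrate the bounds along minimizing paths in both directions. By (1), the distortion is at most $\sqrt{2n}\cdot\sqrt2\cosh(R/4)$. ∎

By comparison, $\iota^{-1}$ has distortion $\gtrsim e^{R/2}$ for $n\ge2$. It multiplies $\Psi$-norms by $\sqrt2$ at $I/2$, and by $\sqrt2\cosh(R/2)$ along a rotation with $(s_1,s_2)=(R,-R)$.

**Theorem 3 (Tight lower bound for equivariant maps).** Let $n\ge3$ and $R\ge1$. If $F:B_R\to\mathrm{PD}(n)$ satisfies $F(UXU^\top)=UF(X)U^\top$ for all $U\in O(n)$, then its AIRM distortion is $\gtrsim e^{R/4}$.

**Proof:** Let $\ell,L$ be as in Definition 2, and let $X$ be diagonal with $s=(R,0,-R,0,\dots,0)$. Equivariance under diagonal sign matrices gives $F(X)=\operatorname{diag}(e^{a_i})$. We have
$$\omega(R,0)^2=\omega(0,-R)^2=\tfrac12\sinh^2(R/2),\qquad\omega(R,-R)^2=2\sinh^2(R/2).$$
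Rotate $X$ in a coordinate plane and let the angle tend to zero. Lemma 1 and (1) give
$$\ell e^{R/2}\lesssim\sinh\frac{|a_i-a_j|}2\lesssim Le^{R/2}\qquad(1\le i<j\le3).$$
One of the three gaps $|a_i-a_j|$ is the sum of the other two, and $\sinh(x+y)\ge\sinh x\sinh y$ for $x,y\ge0$. So $Le^{R/2}\gtrsim\ell^2e^R$, that is, $(L/\ell)^2\gtrsim Le^{R/2}$. This proves the claim when $L\ge1/8$.

Suppose $L<1/8$. The matrix $F(I/2)$ is scalar and lies within distance $LR$ of $F(X)$, so $|a_i-a_j|\le2LR$. Then $\ell e^{R/2}\lesssim\sinh(LR)\le LRe^{R/8}$, and $L/\ell\gtrsim e^{3R/8}/R\gtrsim e^{R/4}$. ∎

## 3 A symmetric space inside the bicone

In Sections 3 and 4 we assume $n\ge3$ and put $m=n-1$.

### 3.1 The model space

Let $\mathcal P=\{A\in\mathrm{PD}(m):\det A=1\}$, a totally geodesic submanifold for the AIRM. Let $\mathbb H^k$ be the upper half-space $\mathbb R^{k-1}\times(0,\infty)$ with the hyperbolic metric $(|dy|^2+dh^2)/h^2$.

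**Definition 3 (Model space).** Let $\mathcal M=\mathcal P\times\mathbb H^2\times\mathbb H^m$, with the product metric and its distance $d_{\mathcal M}$. We write its points as $p=(A;b,w;y,h)$ and take $o=(I;0,1;0,1)$ as origin. Put
$$\zeta_1=\sqrt{\frac{\lambda_{\max}(A)}{\lambda_{\min}(A)}},\qquad\zeta_2=\frac{1+b^2+w^2}{2w},\qquad\zeta_3=\frac{1+|y|^2+h^2}{2h},$$
and let $\zeta=\max(\zeta_1,\zeta_2,\zeta_3)$ and $W_K=\{\zeta<K\}$.

The dimension of $\mathcal M$ is $\frac{m(m+1)}2-1+2+m=N$. Its rank is $n$. Unlike the AIRM cone, it has no Euclidean factor.

**Lemma 2 (Sublevel sets).** The function $\log\zeta$ is $1$-Lipschitz, and $d_{\mathcal M}(o,p)\lesssim\log(2\zeta(p))$. For $K\ge2$, the set $W_K$ is geodesically convex and $\operatorname{vol}W_K\lesssim K^N$.

**Proof:** The functions $\zeta_2$ and $\zeta_3$ are the hyperbolic cosines of the distances to $(0,1)$. With the facts in §1.1 and $\det A=1$, this gives every assertion except the volume bound.

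The two hyperbolic balls have volumes $\lesssim K$ and $\lesssim K^{m-1}$. By Lemma 1, the volume density of $\mathcal P$ in spectral coordinates is proportional to $\prod_{i<j}|\sinh((a_i-a_j)/2)|\le K^{m(m-1)/2}$. The vector $a$ ranges over a set of measure $\lesssim(\log K)^{m-1}$. Multiplying these bounds proves the claim. ∎

### 3.2 Embedding the model near the boundary

We place the model where $X$ has one eigenvalue of order $\varepsilon^6$, has $n-2$ eigenvalues of order $\varepsilon^2$, and has one eigenvalue at distance of order $\varepsilon^4$ from $1$. This interleaving of scales requires $n\ge3$.

**Proposition 1 (Large pieces of $\mathcal M$ in the bicone).** For large $K$ and $R=85\log K$, there is a map $\Xi:W_K\to B_R$ such that
$$\min(d_{\mathcal M}(p,q),1)\lesssim d_H(\Xi(p),\Xi(q))\lesssim d_{\mathcal M}(p,q)\qquad(p,q\in W_K).$$

**Proof:** *Step 1: two matrices that describe the model metric.* Put $\tilde A=w^2(A^{-1})_{11}A$ and $\bar y=(0,y)\in\mathbb R^m$. Then $(\tilde A^{-1})_{11}=w^{-2}$, so $\tilde A$ determines both $A$ and $w$. Define
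$$G=\begin{pmatrix}\tilde A+b^2e_1e_1^\top&be_1\\ be_1^\top&1\end{pmatrix},\qquad G'=\begin{pmatrix}I_m&\bar y\\ \bar y^\top&|y|^2+h^2\end{pmatrix}.$$
These factor as $G=J\operatorname{diag}(\tilde A,1)J^\top$ and $G'=J'\operatorname{diag}(I_m,h^2)J'^\top$, where
$$J=\begin{pmatrix}I_m&be_1\\0&1\end{pmatrix},\qquad J'=\begin{pmatrix}I_m&0\\ \bar y^\top&1\end{pmatrix}.$$
Along a curve $p(t)$,
$$J^{-1}\dot GJ^{-\top}=\begin{pmatrix}\dot{\tilde A}&\dot be_1\\ \dot be_1^\top&0\end{pmatrix},\qquad J'^{-1}\dot G'J'^{-\top}=\begin{pmatrix}0&\dot{\bar y}\\ \dot{\bar y}^\top&2h\dot h\end{pmatrix}.$$
With $\sigma=\log(w^2(A^{-1})_{11})$, this gives
$$\|\dot G\|_G^2=\|\dot A\|_A^2+m\dot\sigma^2+\frac{2\dot b^2}{w^2},\qquad\|\dot G'\|_{G'}^2=\frac{2|\dot y|^2+4\dot h^2}{h^2}.$$
Since $|\dot\sigma-2\dot w/w|\le\|\dot A\|_A$, we obtain
$$\|\dot G\|_G+\|\dot G'\|_{G'}\asymp|\dot p|. \tag{3}$$

On $W_{3K}$, the quantities $w^{\pm1}$, $h^{\pm1}$, $|b|$ and $|y|$ are $\lesssim K$. Moreover,
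$$\lambda_{\min}(\tilde A)\le w^2\le\lambda_{\max}(\tilde A)\le9K^2\lambda_{\min}(\tilde A),$$
so $\|\tilde A^{\pm1}\|_F\lesssim K^4$. The factorizations then give
$$\|G^{\pm1}\|_F,\ \|G'^{\pm1}\|_F\lesssim K^6\qquad\text{on }W_{3K}. \tag{4}$$

*Step 2: the map.* Let $\varepsilon=K^{-13}$ and let $\Gamma=\operatorname{diag}(\varepsilon^3,\varepsilon,\dots,\varepsilon)$, of size $m$. Set
$$\Xi(p)=\begin{pmatrix}\Gamma(\tilde A+b^2e_1e_1^\top)\Gamma&\varepsilon^3be_1-\varepsilon^2\bar y\\ (\varepsilon^3be_1-\varepsilon^2\bar y)^\top&1-\varepsilon^4(|y|^2+h^2)\end{pmatrix}.$$
The last column determines $b,y,h$, and the upper block then determines $\tilde A$. So $\Xi$ is injective.

For $S=\operatorname{diag}(\Gamma,1)$ and $S'=\operatorname{diag}(I_m,\varepsilon^2)$, direct multiplication gives
$$\Xi=S(G-E)S,\qquad I-\Xi=S'(G'-E')S',$$
where
$$E=\begin{pmatrix}0&\varepsilon\bar y\\ \varepsilon\bar y^\top&\varepsilon^4(|y|^2+h^2)\end{pmatrix},\qquad E'=\begin{pmatrix}\Gamma(\tilde A+b^2e_1e_1^\top)\Gamma&\varepsilon be_1\\ \varepsilon be_1^\top&0\end{pmatrix}.$$
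Each entry of $E$ is the corresponding entry of $G'$ times a constant in $[0,\varepsilon]$. The same holds for $E'$ and $G$. Since $\varepsilon K^{12}=1/K$, (3) and (4) give, on $W_{3K}$,
$$\|E\|_G+\|E'\|_{G'}\lesssim1/K,\qquad\|\dot E\|_G+\|\dot E'\|_{G'}\lesssim|\dot p|/K.$$

For large $K$ we thus have $\frac12G\preceq G-E\preceq\frac32G$, and likewise for $G'-E'$. The eigenvalues of $\Xi$ and of $I-\Xi$ are therefore $\gtrsim\varepsilon^6K^{-6}=K^{-84}$. Hence $\Xi(W_{3K})\subset B_R$ for large $K$. By (1) and congruence invariance,
$$\|\dot\Xi\|^H_\Xi\asymp\|\dot G-\dot E\|_{G-E}+\|\dot G'-\dot E'\|_{G'-E'}\asymp|\dot p|. \tag{5}$$

*Step 3: distances.* The upper bound follows from (5) and the convexity of $W_K$. By (5) and injectivity, $\Xi$ is a diffeomorphism from $W_{3K}$ onto an open subset of the bicone.

Let $p,q\in W_K$ and $0<\delta<\min(d_{\mathcal M}(p,q),1)$. The closed $\delta$-ball about $p$ lies in $W_{3K}$, and any path from $\Xi(p)$ to $\Xi(q)$ must leave its image. By (5), the part of the path before the first exit has length $\gtrsim\delta$. This proves the lower bound. ∎

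## 4 Lower bound for scale-invariant distances

A map to a scale-invariant geometry transfers the scaling flow to $W_K$. We use this flow to push flats out of $W_K$. Stokes' formula will force a boundary point of each flat to pass near the origin, and there will be too many flats for all of these points to fit.

### 4.1 A closed form with exponential decay

Let $A_{[k]}$ be the leading $k\times k$ block of $A$, and let $\wedge^kA$ be the $k$-th exterior power of $A$. Define smooth functions on $\mathcal M$ by
$$\varphi_k=\frac{\det A_{[k]}}{\operatorname{tr}\wedge^kA}\quad(1\le k<m),\qquad\varphi_m=\frac1{1+b^2+w^2},\qquad\varphi_n=\frac1{1+|y|^2+h^2}.$$
Let $\alpha=d\varphi_1\wedge\dots\wedge d\varphi_n$, a closed $n$-form. Let
$$\mathcal F=\{A\text{ diagonal},\ b=0,\ y=0\}\subset\mathcal M.$$
In logarithmic coordinates, $\mathcal F$ is a Euclidean space of dimension $n$.

**Lemma 3 (Decay and total mass).** We have $|\alpha|\lesssim1/\zeta$ on $\mathcal M$. For a suitable orientation, $\int_{\mathcal F}\alpha=1$.

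**Proof:** Let $\mu_1\ge\dots\ge\mu_m$ be the eigenvalues of $A$, and fix $k<m$. The function $\varphi_k$ is a diagonal entry of $\Sigma=\wedge^kA/\operatorname{tr}\wedge^kA$. The derivative of $\Sigma$ at $t=0$ along $A^{1/2}e^{tH}A^{1/2}$, with $\|H\|_F=1$, is
$$\dot\Sigma=\Sigma^{1/2}H_k\Sigma^{1/2}-\operatorname{tr}(\Sigma H_k)\Sigma. \tag{6}$$
Here $H_k$ is the derivation of $\wedge^k\mathbb R^m$ induced by $H$, and its operator norm is at most $k$.

The matrix $\Sigma$ has trace one, and all its eigenvalues other than the largest are at most $\mu_{k+1}/\mu_k$. Thus $\|\Sigma^{1/2}-\Pi\|_F\lesssim\sqrt{\mu_{k+1}/\mu_k}$ for some rank-one orthogonal projector $\Pi$. The right side of (6) is a polynomial in the entries of $\Sigma^{1/2}$ that vanishes when $\Sigma^{1/2}=\Pi$. Hence $|d\varphi_k|\lesssim\sqrt{\mu_{k+1}/\mu_k}$. The product of these bounds over $k<m$ is $1/\zeta_1$.

In the hyperbolic metric,
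$$|d\varphi_m|=\frac{2w\sqrt{b^2+w^2}}{(1+b^2+w^2)^2}\le\frac1{2\zeta_2},$$
and similarly $|d\varphi_n|\le1/(2\zeta_3)$. Therefore $|\alpha|\lesssim1/(\zeta_1\zeta_2\zeta_3)\le1/\zeta$. By Lemma 2, $1/\zeta$ decays exponentially on $\mathcal F$, so it is integrable there.

To compute the integral, use the coordinates $z_k=A_{k+1,k+1}/A_{kk}$ for $k<m$, together with $w$ and $h$. Expanding $\operatorname{tr}\wedge^kA$ for diagonal $A$ gives
$$1/\varphi_k-1=z_k(1+\pi_k(z)),$$
where $\pi_k$ is a polynomial with nonnegative coefficients. The maps $z\mapsto(z_k(1+t\pi_k(z)))_k$, for $0\le t\le1$, form a proper homotopy of $(0,\infty)^{m-1}$. Indeed, upper bounds on the image bound all $z_k$ and hence all $\pi_k$. Lower bounds on the image then bound the $z_k$ from below.

On $\mathcal F$ we also have $\varphi_m=1/(1+w^2)$ and $\varphi_n=1/(1+h^2)$. So $(\varphi_1,\dots,\varphi_n):\mathcal F\to(0,1)^n$ is proper and has degree $\pm1$. The degree formula and dominated convergence give $\int_{\mathcal F}\alpha=\pm1$. ∎

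### 4.2 Many flats with separated boundaries

Let $Q=\mathcal F\cap\{\zeta\le K/4\}$. For large $K$, this is a convex polytope in logarithmic coordinates, with
$$\operatorname{vol}_nQ\lesssim(\log K)^n,\qquad\operatorname{vol}_{n-1}\partial Q\lesssim(\log K)^{n-1}.$$

**Lemma 4 (Rotated copies of $Q$).** For large $K$, there are $M\gtrsim K$ isometric copies $Q_1,\dots,Q_M\subset\{\zeta\le K/4\}$ of $Q$ such that
$$\int_{Q_j}\alpha\ge\tfrac12,\qquad d_{\mathcal M}(\partial Q_i,\partial Q_j)\ge1\quad(i\ne j).$$

**Proof:** Let $Z$ be the skew-symmetric $m\times m$ matrix whose entries above the diagonal all equal $1$. We define a one-parameter group $g_\theta$ of isometries of $\mathcal M$. On $\mathcal P$, it acts by conjugation with $U=e^{\theta Z}$. On each hyperbolic factor, it rotates by the angle $\theta$ about $(0,1)$, in a fixed plane containing the vertical direction. Every $g_\theta$ preserves $\zeta$.

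Since $|g_\theta^*\alpha|\lesssim1/\zeta$, the integral $\int_{\mathcal F}g_\theta^*\alpha$ is continuous in $\theta$. The contribution of $\mathcal F\setminus Q$ tends to zero as $K\to\infty$, uniformly in $\theta$. Hence there is $\theta_0=\theta_0(n)\in(0,1)$ such that $\int_{g_\theta Q}\alpha\ge1/2$ for $0\le\theta\le\theta_0$ and large $K$. After decreasing $\theta_0$, we also have $|U_{ii}|\ge1/2$ and $|U_{ij}|\ge\theta/2$ for $i\neq j$ in this range.

We claim that
$$d_{\mathcal M}(g_\theta p,\mathcal F)\ge1\qquad\text{for }p\in\partial Q\text{ and }50/K\le\theta\le\theta_0.$$
At such a point $p$, one of $\zeta_1,\zeta_2,\zeta_3$ equals $K/4$. Suppose first that it is $\zeta_2$ or $\zeta_3$. In that factor, the distance $\delta$ from the rotated point to the vertical axis satisfies $\sinh\delta=\sin\theta\,\sqrt{K^2/16-1}$, so $\delta\ge1$.

Suppose now that $\zeta_1=K/4$. Choose $i,j$ with $A_{jj}/A_{ii}=K^2/16$. For $A'=UAU^\top$,
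$$A'_{ii}\,(A'^{-1})_{ii}\ge U_{ij}^2U_{ii}^2\,\frac{A_{jj}}{A_{ii}}\ge\frac{\theta^2K^2}{256}>e^2.$$
The function $A\mapsto\log(A_{ii}(A^{-1})_{ii})$ is $2$-Lipschitz and vanishes on diagonal matrices. This proves the claim.

Take $Q_j=g_{50j/K}Q$ for $1\le j\le\lfloor\theta_0K/50\rfloor$. The claim, applied to differences of angles, separates their boundaries. ∎

### 4.3 Sweeping the flats with the scaling flow

**Proposition 2 (Distortion of the model).** Let $K$ be large and let $\rho$ be a scale-invariant distance on $\mathrm{PD}(n)$. Suppose that $f:W_K\to\mathrm{PD}(n)$ satisfies
$$\min(d_{\mathcal M}(p,q),1)\le\rho(f(p),f(q))\le D\,d_{\mathcal M}(p,q)\qquad(p,q\in W_K).$$
Then $K\lesssim(D\log K)^{n^3}$.

**Proof:** Necessarily $D\ge1$. Put $\Delta=D\log K$.

*Step 1: the partial flow.* Let $\tau_t(P)=e^{t/\kappa}P$. These maps are $\rho$-isometries with $\rho(P,\tau_tP)=|t|$. The map $f$ is a continuous injection between $N$-manifolds, so by invariance of domain it is a homeomorphism onto an open set. Hence
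$$\Omega=\{(p,t)\in W_K\times\mathbb R:\tau_tf(p)\in f(W_K)\}$$
is open. On $\Omega$ define $\Phi(p,t)=f^{-1}(\tau_tf(p))$. Then $\Phi(p,0)=p$ and
$$\min\big(d_{\mathcal M}(\Phi(p,t),\Phi(p',t')),1\big)\le D\,d_{\mathcal M}(p,p')+|t-t'|.$$
Thus $\Phi$ is locally Lipschitz. Its derivative has norm at most $D$ in $p$ and at most $1$ in $t$.

For $(p,t)\in\Omega$ we have
$$|t|=\rho\big(f(p),f(\Phi(p,t))\big)\le D\operatorname{diam}W_K.$$
So $|t|<T$ on $\Omega$, where $T=1+D\operatorname{diam}W_K\lesssim\Delta$.

*Step 2: Stokes' formula.* Since $\log\zeta$ is $1$-Lipschitz, there is a smooth $\chi:\mathcal M\to[0,1]$ that equals $1$ on $\{\zeta\le K/4\}$, is supported in $\{\zeta\le K/2\}$, and satisfies $|d\chi|\lesssim1$. For $\beta=\chi\alpha$, Lemma 3 gives
$$|\beta|\lesssim1/\zeta,\qquad|d\beta|=|d\chi\wedge\alpha|\lesssim1/K.$$

Fix one of the polytopes $Q_j$ of Lemma 4. The set of $(p,t)\in Q_j\times[0,T]$ with $\tau_tf(p)\in f(\operatorname{supp}\chi)$ is a compact subset of $\Omega$. Extend $\Phi^*\beta$ by zero to all of $Q_j\times[0,T]$. The result has the form $\psi_0\,d\psi_1\wedge\dots\wedge d\psi_n$ with Lipschitz functions $\psi_k$. To see this, take $\psi_0=\chi\circ\Phi$, and multiply each $\varphi_k\circ\Phi$ by a cutoff that is supported in $\Omega$ and equals $1$ near that compact set.

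Stokes' formula for Lipschitz functions therefore applies. The face $t=T$ contributes nothing, and the face $t=0$ contributes $\int_{Q_j}\alpha$. Hence
$$\frac12\le\Big|\int_{\partial Q_j\times[0,T]}\Phi^*\beta\Big|+\Big|\int_{Q_j\times[0,T]}\Phi^*d\beta\Big|. \tag{7}$$

The second term is $\lesssim D^n(\log K)^nT/K\lesssim\Delta^{n+1}/K$. If it is at least $1/4$ for some $j$, then $K\lesssim\Delta^{n+1}$ and we are done.

Otherwise the first term of (7) is at least $1/4$ for every $j$. That term is
$$\lesssim D^{n-1}(\log K)^{n-1}\,T\,\sup\frac1{\zeta\circ\Phi}\lesssim\Delta^n\sup\frac1{\zeta\circ\Phi},$$
where the supremum is over $\Omega\cap(\partial Q_j\times[0,T])$. So there is $K_0\asymp\Delta^n$ such that, for each $j$, some $p_j\in\partial Q_j$ and $t_j\in[0,T]$ satisfy
$$(p_j,t_j)\in\Omega,\qquad q_j:=\Phi(p_j,t_j)\in W_{K_0}.$$

*Step 3: packing.* For $i\ne j$, Lemma 4 gives $d_{\mathcal M}(p_i,p_j)\ge1$. Therefore
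$$1\le\rho(f(p_i),f(p_j))=\rho(\tau_{t_i}f(p_i),\tau_{t_i}f(p_j))\le D\,d_{\mathcal M}(q_i,q_j)+|t_i-t_j|.$$
For each $j$, form the product of the open ball of radius $1/(4D)$ about $q_j$ with the interval $(t_j-\frac14,t_j+\frac14)$. These $M$ sets are pairwise disjoint and lie in $W_{2K_0}\times(-1,T+1)$. Each has volume $\gtrsim D^{-N}$, because $\mathcal M$ is homogeneous. By Lemmas 2 and 4,
$$K\lesssim M\lesssim D^NK_0^N\,T\lesssim\Delta^{(n+1)N+1}.$$
Finally, $(n+1)N+1=\frac12n(n+1)^2+1\le n^3$ for $n\ge3$. ∎

**Theorem 4 (Exponential lower bound for all maps).** For every $n\ge3$ there is $R_0(n)$ with the following property. If $R\ge R_0(n)$ and $\rho$ is any scale-invariant distance on $\mathrm{PD}(n)$, then every map $F:B_R\to(\mathrm{PD}(n),\rho)$ has distortion at least
$$\exp\Big(\frac{R}{100\,n^3}\Big).$$
In particular, $(\mathrm{VPM}(n),d_H)$ has no bi-Lipschitz embedding into $(\mathrm{PD}(n),\rho)$.

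**Proof:** Let $\ell,L$ be as in Definition 2. Put $K=e^{R/85}$ and $f=F\circ\Xi$, with $\Xi$ from Proposition 1. Positive multiples of $\rho$ are again scale-invariant. After replacing $\rho$ by $C\rho/\ell$ for a suitable $C=C(n)$, the map $f$ satisfies the hypothesis of Proposition 2 with $D\lesssim L/\ell$. Hence
$$\frac L\ell\gtrsim\frac1R\exp\Big(\frac R{85n^3}\Big).$$
The implied constant depends only on $n$, so the stated bound holds for large $R$. ∎

## 5 Summary and discussion

Table 1 shows how far the one-sided comparisons (2) can be improved. By (1), the same growth rates hold when $d_H$ is replaced by the bilogdet Riemannian distance.

| Size | Distance on $\mathrm{PD}(n)$ | Maps | Least distortion on $B_R$ |
|---|---|---|---|
| $n=1$ | AIRM | all | $1$, by [9] |
| $n=2$ | AIRM | all | less than $15$ for every $R$ |
| $n\ge3$ | AIRM | $O(n)$-equivariant | $\asymp e^{R/4}$ |
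| $n\ge3$ | AIRM, or the best scale-invariant distance | all | between $e^{R/(100n^3)}$ and $2\sqrt n\cosh(R/4)$ |

*Table 1: Distortion of Hilbert balls. The last row is for large $R$.*

For $n=2$, the missing inequalities in [9] come from the choice of map. For $n\ge3$, they come from the geometry of the bicone, and neither a new map nor a new scale-invariant distance restores them.

Theorem 4 needs the two matrix sizes to be equal. The unit-determinant slice of $\mathrm{PD}(n+1)$ is homeomorphic to $\mathrm{VPM}(n)\times\mathbb R^n$, so a suitable product distance on $\mathrm{PD}(n+1)$ contains the bicone isometrically. For the AIRM itself, the estimates of [9] show that $X\mapsto X\oplus(I-X)$ embeds the bicone in $\mathrm{PD}(2n)$ with distortion at most $\sqrt{2n}$.

We have not determined the optimal exponent for unrestricted maps. In particular, we do not know whether it stays bounded away from zero as $n$ grows.

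## A Notations

| Symbol | Meaning |
|---|---|
| $N$, $m$ | $n(n+1)/2$ and $n-1$ |
| $B_R$ | Closed Hilbert ball of radius $R$ about $I/2$ |
| $\rho$, $\tau_t$ | Scale-invariant distance and its unit-speed scaling flow |
| $\mathcal M$, $\mathcal F$ | Model space $\mathcal P\times\mathbb H^2\times\mathbb H^m$ and its diagonal flat |
| $\zeta$, $W_K$ | Size function on $\mathcal M$ and its sublevel sets |
| $\Xi$ | Embedding of $W_K$ in the bicone |
| $\alpha$ | Closed $n$-form with exponential decay |
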